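# Collapse of the EM Algorithm Persists in Large Samples for Univariate Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

When EM fits a Gaussian mixture with free variances, a component may collapse onto a few observations. We show that this is not only a small-sample accident. For every number $g\ge4$ of components, there are an open set of correctly specified models and, for each, an open set of starting values, both independent of the sample size $n$, such that EM collapses with probability tending to one. Either the likelihood diverges, or the run converges to a spurious maximizer in which one component has weight and standard deviation $O(\log n/n)$. The cause is a simple condition on the ratio of the true density to a fitted one. For a sequence of models with a rare group, we prove that the likelihood does diverge.

*Key words and phrases.* Univariate Gaussian mixture, EM algorithm, degeneracy, spurious maximizer, domain of attraction.

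## 1 Introduction

Gaussian mixtures are most often fitted by the EM algorithm [7], although their likelihood is unbounded [10, 6]. Two kinds of failure follow. A run may *degenerate*, with a variance tending to zero and the likelihood to infinity. It may also end at a *spurious* local maximizer, where one component fits a handful of nearly equal observations [see 13, Section 3.10, and 1]. Biernacki and Castellan [4] derived a data-driven lower bound on the variances and proposed to discard the runs that cross it. This raises a basic question: with a fixed starting rule, do such failures disappear as the sample grows?

Earlier work suggests that they might. Biernacki and Chrétien [5] proved that degenerate points have a domain of attraction, and [8] treated the multivariate case. However, these results concern a fixed sample and a component that is already narrow compared with the spacing of the data. The domains they describe shrink as $n$ increases. On the other side, a sample run stays close to the population run when the latter converges to an attracting fixed point [2]. Such a point may be a poor local maximizer [9], but it is not a collapsed one. With known variances, a component of small weight can recover [15]. In fact, Balanov and Bendory [3] recently proved that univariate population EM, with a known common variance, free weights and enough components, converges to the true density from every start with distinct means.

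The present work shows that, with free variances, the answer is no. A component that initially covers a positive fraction of the data can be drawn to a place where the other components already overestimate the density. There it loses its weight. However, EM cannot remove it, and it ends as a spike. To our knowledge, this is the first proof that the probability of a degenerate or spurious run need not vanish as $n\to\infty$. No outliers or ties are involved.

The paper is organized as follows. Section 2 describes degenerate runs and introduces the notion of a trap. Section 3 states the main results, and Section 4 discusses their consequences and limits. Proofs are given in A, and lemmas in B.

## 2 Linking degeneracy with the population fit

### 2.1 EM runs and degeneracy

The data $\mathbf X=(X_1,\dots,X_n)$ are i.i.d. from a distribution $P$ whose density $p$ is a finite Gaussian mixture. Their empirical distribution is $P_n$, and $QF$ denotes $\int F\,dQ$. We fit

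$$f_\theta=\sum_{k=1}^g\pi_k\phi_{\eta_k},\qquad \eta_k=(\mu_k,\sigma_k^2),$$

where $\phi_\eta=\phi(\cdot;\mu,\sigma^2)$ is the Gaussian density and $\phi=\phi(\cdot;0,1)$. The parameter space $\Theta_g$ is defined by $\pi_k>0$, $\sum_k\pi_k=1$ and $\sigma_k^2>0$. The likelihood is $L(\theta)=\prod_if_\theta(X_i)$.

With $\tau_k=\pi_k\phi_{\eta_k}/f_\theta$, one EM step for a distribution $Q$ is

$$\pi_k'=Q\tau_k,\qquad \mu_k'=\frac{Q(\tau_kx)}{\pi_k'},\qquad \sigma_k'^2=\frac{Q(\tau_k(x-\mu_k')^2)}{\pi_k'}.$$

This map is denoted by $M_n$ for $Q=P_n$ and by $M$ for $Q=P$, whatever the number of components. A *run* is a sequence $\theta_{t+1}=M_n(\theta_t)$. The likelihood is nondecreasing along a run, and the run *degenerates* if $L(\theta_t)\to\infty$.

Let $d$ be the smallest distance between two observations, and let $\Lambda$ be the range of the sample. The variance bound of [4] is

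$$B_n^*(\alpha)=\frac{d^2}{2\chi^2_{n-2g+1}((1-\alpha)^{1/g})}\sim\frac{d^2}{2n},$$

where $\chi^2_\nu(\cdot)$ is the chi-square quantile function. It was derived as a confidence bound. It turns out also to detect degeneracy exactly.

**Proposition 1.** *Suppose that the observations are distinct and that a run does not degenerate. Then $\sigma_*=\inf_{t\ge1}\min_k\sigma_{k,t}$ is positive, and $z=d/\sigma_*$ satisfies either $z\le1$ or*

$$(z-1)^2\le n+1+4\log n+6\log(z\Lambda/d).$$

*Consequently, with probability tending to one, the runs in which a variance falls below $B_n^*(\alpha)$ at some time $t\ge1$ are exactly the degenerate runs.*

### 2.2 Trapping a component

Let $g\ge2$. We single out the last component by writing $\theta=(\psi,\pi,\eta)$ and

$$f_\theta=(1-\pi)f_\psi+\pi\phi_\eta,\qquad \psi\in\Theta_{g-1},\quad\eta=(\mu,\sigma^2).$$

A fixed point of $M$ is *attracting* if the Jacobian of $M$ there has spectral radius less than one. For a single component $M$ is constant, so the mean and variance of $P$ always form an attracting fixed point.

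**Definition.** A *trap* is a pair $(\psi^*,x^*)$ such that $\psi^*\in\Theta_{g-1}$ is an attracting fixed point of $M$ and the ratio $r=p/f_{\psi^*}$ satisfies

$$r(x^*)<1,\qquad r'(x^*)=0,\qquad r''(x^*)<0.$$

Its *hill* is the largest open interval around $x^*$ on which $(x-x^*)r'(x)<0$ for $x\ne x^*$.

For example, take $g=2$ and

$$p=0.9\,\phi+0.05\,\phi(\cdot;-1.5,s^2)+0.05\,\phi(\cdot;1.5,s^2).\tag{1}$$

As $s\to0$, the even function $r$ converges in $C^2[-1.4,1.4]$ to $0.9\sqrt{1.125}\,e^{-x^2/18}$, whose maximum is about $0.955$. For small fixed $s$, the origin is therefore a trap. Its hill carries more than three quarters of the probability.

The mechanism can be described informally. At each step, the weight of a light component is multiplied by approximately

$$D_n(\psi,\eta)=P_n(\phi_\eta/f_\psi),$$

which is Lindsay's gradient function [12] up to normalization. Meanwhile, its mean and variance climb this function. Near a trap, $D_n<1$ at all scales much larger than $\log n/n$, so the weight decays. But $D_n$ solves the heat equation in $(\mu,\sigma^2)$ and has no local maximum. The climb therefore continues until individual observations become visible.

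## 3 Collapse in large samples

### 3.1 Establishing the collapse

**Theorem 1.** *Let $(\psi^*,x^*)$ be a trap. There exist an open set $U\subset\Theta_g$ and a constant $K$, both independent of $n$, with the following properties.*

*(i) Let $\psi$ satisfy $M^t(\psi)\to\psi^*$, let $\pi\in(0,1)$, and let $\mu$ lie on the hill. Then $(\psi,\pi,\mu,\sigma^2)\in U$ for all sufficiently small $\sigma$.*

*(ii) Let $\mathcal K\subset U$ be compact. With probability tending to one, every run started in $\mathcal K$ satisfies $\limsup_t n\pi_t\le K\log n$, and for Lebesgue-almost every start in $\mathcal K$ one of the following occurs:*

- *(D) the run degenerates, with $\sigma_t\to0$;*
- *(S) the run converges to a strict local maximizer of $L$ at which $\pi\le K\log n/n$ and $\sigma\le K\log n/n$.*

A proof is given in A.

**Remarks**

- The initial variance in (i) stays fixed as $n\to\infty$. The component thus starts with a number of observations proportional to $n$.
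- For $g=2$, the condition on $\psi$ is void. In example (1), the first component and the weights are arbitrary, and the second mean may lie anywhere in $[-1.4,1.4]$.
- In both cases the run crosses any variance threshold larger than $(K\log n/n)^2$.

### 3.2 Finding traps in correctly specified models

Example (1) fits too few components. The next proposition shows that this is not essential.

**Proposition 2.** *(a) The existence of a trap is an open condition on the parameters of $p$.*

*(b) Suppose that $M$ has an attracting fixed point $\psi\in\Theta_{g-1}$ with $f_\psi\neq p$. Then a trap can be created by adding to $p$ one Gaussian component of arbitrarily small weight.*

*(c) For every $g\ge4$, there is a nonempty open set of $\theta^0\in\Theta_g$ such that $p=f_{\theta^0}$ has a trap for the fit with $g$ components.*

Theorem 1, Fubini's theorem and inner regularity now give the answer to the question raised in Section 1.

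**Corollary.** *Let $g\ge4$ and let $\theta^0$ be as in Proposition 2(c). Start EM, with the correct number of components, from an absolutely continuous distribution $\nu$ independent of the data. Then*

$$\liminf_{n\to\infty}\mathbb P\big(\text{(D) or (S)}\big)\ge\nu(U).$$

*This bound is positive for every $\nu$ with a positive density, and equals one if $\nu$ is carried by $U$.*

### 3.3 Excluding the spurious outcome

Theorem 1 does not decide between (D) and (S). We can decide when the overestimated region contains fewer than about $\sqrt n$ observations. Let $p_0$ be a fixed Gaussian mixture and put $\Delta=(\log n)^2$. Let $N\to\infty$ with $N\le\sqrt n/(\log n)^3$, and draw the sample from

$$p(x)=\Big(1-\frac Nn\Big)\frac{\phi(x+\Delta)+\phi(x-\Delta)}2+\frac Nn\,p_0(x-4\Delta).$$

**Theorem 2.** *Let $g\ge2$. With probability tending to one, EM degenerates from almost every start such that*

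$$\pi_1>\frac1{2g},\quad|\mu_1|<\Delta,\quad\frac\Delta2<\sigma_1<2\Delta,$$

$$|\mu_k-4\Delta|<\log n,\quad\frac1{\log n}<\sigma_k<\log n\qquad(k\ge2).$$

**Remarks**

- The model is correctly specified when $g\ge3$ and $p_0$ has $g-2$ components. All the true latent sample sizes tend to infinity, so the partition assumption of [4] holds with a wide margin.
- The starts are natural ones. One component covers the bulk of the data, and the others are placed on the rare group at its own scale.

## 4 Discussion

A large sample does not protect EM from collapse, even in a correct model. A safeguard such as that of [4] therefore remains necessary at every sample size. By Proposition 1, that safeguard asymptotically removes exactly the runs of type (D), and accepts those of type (S). Requiring an expected latent size $n\pi_k$ of larger order than $\log n$ would reject both.

Our results concern exact EM iterated indefinitely. A formal calculation, which we have not proved, gives $\sigma_t^2\asymp1/t$ until $t\asymp n^{2/5}$, with an exponentially small weight in the meantime. A usual stopping rule would then halt the run earlier and report an almost empty component.

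Three questions remain. We expect (D) to have probability tending to one in Theorem 1, but we have proved this only in the setting of Theorem 2, where the model depends on $n$. For a fixed correct model, the cases $g=2$ and $g=3$ are not covered. Finally, the proof confines the component between two gaps of the sample, so a multivariate version needs a different argument.

## A Proofs of the main results

**Proof of Proposition 1.** By Lemma 1(a) (see B), the values $f_{\theta_t}(X_i)$, $t\ge1$, are bounded away from zero. Their product is bounded, so they are also bounded above.

By Lemma 1(b), once some $\sigma_{k,t}$ is below a threshold independent of $t$, it is at least halved at each later step. Some observation lies within $\sigma_{k,t}$ of $\mu_{k,t}$, so

$$\pi_{k,t+1}/\pi_{k,t}=P_n(\phi_{\eta_{k,t}}/f_{\theta_t})\ge c/\sigma_{k,t}$$

with $c>0$ independent of $t$. The weight would then tend to infinity, which is impossible. Hence $\sigma_*>0$.

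Suppose that $z>1$. Apply Lemma 1 to the narrowest component, along times at which its standard deviation $\sigma$ tends to $\sigma_*$. Since $f_{\theta_t}\le\phi(0)/\sigma$, we obtain

$$\sigma_*^3\le n^2\Lambda^3\exp\{(n+1-(z-1)^2)/2\},$$

which is the stated inequality.

With probability tending to one, $d\ge n^{-3}$ and $\Lambda\le n$. Then $\sigma_*^2\ge(1-o(1))d^2/n>B_n^*(\alpha)$ for all nondegenerate runs. Conversely, the smallest variance of a degenerate run tends to zero. □

**Proof of Theorem 1.** By translation, take $x^*=0$. Put $r^*=r(0)$ and $\lambda=\log n/n$, and define

$$\omega=\frac\pi{1-\pi},\qquad u=\frac{\omega\phi_\eta}{f_\psi},\qquad\tau=\tau_g=\frac u{1+u},\qquad H_n(\psi,\omega,\eta)=\frac1\omega P_n\log(1+u).$$

Let $D$ and $H$ be the versions of $D_n$ and $H_n$ with $P$ in place of $P_n$. Since $\tau\le\log(1+u)\le u$, a sample EM step satisfies

$$\pi'\le\omega H_n\le\omega D_n.\tag{2}$$

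Constants $c,C,C_1,C_2$ depend only on $p$ and the trap. In Steps 1 to 5, $n$ is large and we work on the intersection of finitely many events whose probabilities tend to one.

*Step 1: local estimates.* Choose a norm, a number $q<1$ and a closed ball $\Psi$ around $\psi^*$ on which the Jacobian of $M$ has norm less than $q$. The components of $\psi^*$ are distinct, since otherwise a transfer of weight would give a segment of fixed points. We may assume that they remain distinct on $\Psi$.

The uniform law of large numbers gives $M_n\to M$ in $C^1(\Psi)$. So $M_n$ is a $q$-contraction of $\Psi$, with a fixed point $\hat\psi\to\psi^*$.

There is $a_0\in(0,1)$, smaller than every standard deviation occurring in $\Psi$, such that the following holds for $\psi\in\Psi$ and $|\mu|,\sigma\le a_0$. The function $\phi_\eta/f_\psi$ is log-concave, and

$$\frac{\phi_\eta(x)}{f_\psi(x)}\le\frac C\sigma e^{-(x-\mu)^2/(4\sigma^2)},\tag{3}$$

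$$D(\psi,\eta)\le r^*-c(\mu^2+\sigma^2)+C\|\psi-\psi^*\|.\tag{4}$$

Indeed, $f_\psi/\phi_\eta$ is a sum of log-convex functions. The bound $1/f_\psi(x)\le Ce^{C(x-\mu)^2}$ gives (3). For (4), integrate

$$r(x)\le r^*+r''(0)x^2/2+C|x|^3e^{Cx^2}$$

against $\phi_\eta$, and then use (3) and $|\nabla_\psi\log f_\psi|\le C(1+x^2)$ to vary $\psi$.

In the same region,

$$|\nabla_\psi H_n|\le C\omega^{-1}P_n(\tau(1+x^2))\le C(H_n+1).$$

Here we used $\tau\le\log(1+u)$ for $|x|\le2$, and (3) for $|x|>2$. Hence $\min(H_n,1)$ is $C$-Lipschitz in $\psi$.

*Step 2: size of a step.* Assume in addition that $H_n\ge r^*/2$. Put $z=1+\lambda/\sigma$ and $E(x)=e^{-(x-\mu)^2/(8\sigma^2)}$. Lemma 3(a) gives $P_nE\le C\sigma z$, and (3) gives $u\le C(\omega/\sigma)E^2$. Since $\log(1+u)\le\sqrt u$,

$$\omega r^*/2\le P_n\sqrt u\le C\sqrt{\omega\sigma}\,z.$$

Thus $\omega/\sigma\le Cz^2$ and $u\le Cz^2$. It follows that $\pi'\ge P_nu/(1+Cz^2)\ge c\omega/z^2$. We also have $P_n(\tau/E)\le C\omega z$. Jensen's inequality for the probability measure $\tau\,dP_n/\pi'$ now gives, with some $C_1\ge1$,

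$$V:=\frac{P_n(\tau(x-\mu)^2)}{\pi'}=(\mu'-\mu)^2+\sigma'^2\le8\sigma^2\log(Cz^3)\le C_1^2\sigma(\sigma+\lambda).\tag{5}$$

The update $\psi'$ is computed like $M_n(\psi)$, with each observation reweighted by $1-\tau$. By (5), this changes the sufficient statistics by at most $CP_n(\tau(1+x^2))\le C\pi'$. Therefore, when $\pi'$ is below a fixed constant,

$$\|\psi'-\hat\psi\|\le q\|\psi-\hat\psi\|+C\pi'.\tag{6}$$

Put $C_2=\max\{2,C/(1-q)\}$, with the constant $C$ of (6).

*Step 3: choice of constants and of $U$.* Let $a=a_0/(2+2C_1)$. Choose $\varepsilon>0$ such that

$$\rho:=r^*+5\varepsilon<1,\qquad4\varepsilon\le r^*,\qquad5\varepsilon\le ca^2/(8C_1^2),$$

with the constant $c$ of (4). Take $\gamma$ from Lemma 3(b). Choose $\beta>0$ with $C_1\sqrt{\beta(1+\beta)}<\gamma/2$, and put $R=C_1\sqrt{1+1/\beta}$.

Apply Lemma 3(b), with a small $\zeta$, to obtain points $b_-\in(-2a,-a)$ and $b_+\in(a,2a)$. By (3), the set $\{\phi_\eta/f_\psi>y\}$ is an interval within distance $2\sigma\sqrt{\log(C/(\sigma y))}$ of $\mu$. Integrating the bound of Lemma 3(b) over $0<y<C/\sigma$ gives, in the region of Step 1,

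$$D_n\le D+C\zeta(R+2)\le D+\varepsilon\qquad\text{if }|\mu-b_+|\le R\sigma\text{ or }|\mu-b_-|\le R\sigma,\tag{7}$$

where the last inequality fixes $\zeta$.

Let $\delta>0$ be small in terms of all these constants. For $\|\psi-\hat\psi\|\le C_2\delta$ and $|\mu|,\sigma\le a_0$, the last term in (4) is then at most $\varepsilon$. With Lemma 3(a), this gives

$$D_n\le D+\varepsilon+CK_\varepsilon\lambda/\sigma\le r^*+2\varepsilon+CK_\varepsilon\lambda/\sigma,\tag{8}$$

$$D\le r^*-4\varepsilon\qquad\text{if }\mu^2+\sigma^2\ge a^2/(8C_1^2).\tag{9}$$

Define the open sets

$$O=\{\|\psi-\psi^*\|<\delta,\ \pi<\delta,\ |\mu|<a,\ \sigma<a,\ H>r^*-\varepsilon\},\qquad U=\bigcup_{t\ge0}M^{-t}(O).$$

A compact set $\mathcal K\subset U$ is a finite union of compact sets, each sent into $O$ by some iterate of $M$. Moreover, $M_n^t\to M^t$ and $H_n\to H$ uniformly on compact subsets of $\Theta_g$. So every run from $\mathcal K$ reaches a point satisfying the inequalities that define $O$, with $H_n$ in place of $H$. We call that time $0$.

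*Step 4: confinement for all time.* Write $e_t=\|\psi_t-\hat\psi\|$ and $h_t=H_n(\theta_t)$. We prove by induction that

$$\pi_t\le\delta,\quad e_t\le C_2\delta,\quad h_t\ge r^*-2\varepsilon,\quad\sigma_t<a,\quad b_-<\mu_t<b_+.\tag{10}$$

This holds at time $0$. Assume that it holds up to time $t$.

*The weight and the other components.* The function $\tau$ is unimodal and at most one. Lemma 3(a) gives

$$\pi_{t+1}\le(1+\varepsilon)\omega_tD(\psi_t,\eta_t)+K_\varepsilon\lambda\le\rho\pi_t+K_\varepsilon\lambda\le\delta.\tag{11}$$

Then (6) gives $e_{t+1}\le C_2\delta$. By (5), $|\mu_{t+1}|,\sigma_{t+1}\le a_0$, so the estimates of Step 1 apply at time $t+1$.

*The level.* Put $\bar h_j=\min(h_j,r^*+4\varepsilon)$. Since $1-\delta\ge r^*+4\varepsilon$, Lemma 2 and the Lipschitz bound of Step 1 give

$$\bar h_{j+1}\ge\bar h_j-C(e_j+e_{j+1}),\qquad j\le t.$$

Let $s$ be the last time up to $t$ at which $h_s>r^*+4\varepsilon$, with $s=0$ if there is none. For $s<j\le t$, (2) gives $\pi_{j+1}\le\rho\pi_j$. Summing (6) then yields $\sum_{j=s}^{t+1}e_j\le C\delta/(1-\rho)$. For $\delta$ small enough,

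$$\bar h_{t+1}\ge\bar h_s-\varepsilon.\tag{12}$$

Since $\bar h_s\ge r^*-\varepsilon$, we get $h_{t+1}\ge r^*-2\varepsilon$.

*The variance.* If $\sigma_{t+1}\ge a$, then (2), (8) and (9) give $h_{t+1}\le r^*-3\varepsilon+o(1)$. This is a contradiction.

*The mean.* Suppose that the step reaches or crosses $b\in\{b_-,b_+\}$. With $V$ as in (5), we then have $|\mu_t-b|\le\sqrt V$. By the definition of $V$, some observation also lies within $\sqrt V$ of $\mu_t$.

If $\sigma_t<\beta\lambda$, this observation is at distance less than $\gamma\lambda$ from $b$, contrary to Lemma 3(b).

If $\sigma_t\ge\beta\lambda$, then $|\mu_t-b|\le R\sigma_t$. Moreover $a\le|\mu_t|+C_1(\sigma_t+\lambda)$, so $\mu_t^2+\sigma_t^2\ge a^2/(8C_1^2)$. Now (7) and (9) give $h_t\le r^*-3\varepsilon$, again a contradiction. This proves (10).

*Step 5: proof of (ii).* By (11), $\limsup_t\pi_t\le K_\varepsilon\lambda/(1-\rho)$.

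If $h_t\le r^*+4\varepsilon$ for all $t$, then $\pi_t\to0$ by (2). Otherwise, (12) gives $h_t\ge r^*+3\varepsilon$ from some time on, and (8) forces $\sigma_t\le CK_\varepsilon\lambda/\varepsilon$. Thus, for a suitable $K$,

$$\limsup_t\pi_t\le K\lambda,\qquad\text{and either }\pi_t\to0\text{ or }\limsup_t\sigma_t\le K\lambda.\tag{13}$$

If the run degenerates, then $\sigma_t\to0$ because $\psi_t\in\Psi$. This is (D).

Suppose that it does not degenerate, and that its original starting point is outside the null set of Lemma 5. If $\pi_t\to0$, then $\psi_t\to\hat\psi$ by (6), which Lemma 5(b) excludes. By Proposition 1, the run therefore has a limit point in $\Theta_g$. Its components are distinct because $\sigma_t<a_0$. Lemma 5(a) and (13) give (S).

*Step 6: proof of (i).* This step concerns only the population run. We let the initial standard deviation $\sigma_0$ tend to zero. Note that (3) holds, for small $\sigma$, on any compact set of values of $(\psi,\mu)$. It justifies the passages to the limit below.

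Put $\ell=\sigma_0\sqrt{2\log(1/\sigma_0)}$. At the first step, $\tau(\mu+\ell y)\to\mathbf 1_{|y|<1}$ for $|y|\neq1$. Hence $\pi_1\sim2\ell p(\mu)$ and $\sigma_1\sim\ell/\sqrt3$. We claim that for each fixed $t\ge1$,

$$\psi_t\to M^t(\psi),\qquad\mu_t\to\mu,\qquad\sigma_t\to0,\qquad\omega_t/\sigma_t\to A_t\in(0,\infty).$$

Indeed, if this holds at time $t$, then $\tau(\mu_t+\sigma_ty)$ tends to

$$T(y)=\frac{A_t\phi(y)}{f_{M^t(\psi)}(\mu)+A_t\phi(y)},$$

and the claim follows at time $t+1$. The ratio $T/\phi$ increases with $|y|$, so the density proportional to $T$ has variance at least one. Therefore $A_{t+1}\le A_t\,p(\mu)/f_{M^t(\psi)}(\mu)$. The factor on the right tends to $r(\mu)<1$, so $A_t\to0$.

After a fixed number of steps, both $A=\omega/\sigma$ and $e=\|\psi-\psi^*\|$ are thus as small as we wish, while $\sigma=o(1)$. From then on $\tau=u(1+O(A))$. Taylor expansion gives, uniformly for $\mu$ in a compact part of the hill,

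$$\omega'=\omega\{r(\mu)+O(e+A+\sigma^2)\},\qquad\sigma'=\sigma\{1+O(A+\sigma^2)\},$$

$$\mu'=\mu+\sigma^2\{(\log r)'(\mu)+O(e+\sigma^2)\}+O(\sigma A),\qquad e'\le qe+O(\omega).$$

Hence $A$ and $e$ decay geometrically as long as $\sigma$ is small and $\mu$ stays in that compact set.

Fix $S>0$ and iterate until $\sum_t\sigma_t^2$ first exceeds $S$. During this phase $\sigma_t$ changes by a bounded factor. The recursion for $\mu_t$ is therefore an Euler scheme, with vanishing steps and total error $o(1)$, for the equation $\dot m=(\log r)'(m)$, $m(0)=\mu$. Its solution moves monotonically to $0$ within the hill. At the end of the phase,

$$(\psi_t,\omega_t/\sigma_t,\mu_t,\sigma_t)\to(\psi^*,0,m(S),0),\qquad H\to r(m(S)).$$

For $S$ large and then $\sigma_0$ small, this point lies in $O$. □

**Proof of Proposition 2.** Part (a) follows from the implicit function theorem, applied first to $M(\psi)=\psi$ and then to $r'(x)=0$.

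(b) Choose $x_0$ with $p(x_0)<f_\psi(x_0)$, and $\kappa>0$ with $p(x_0)+\kappa\phi(0)<f_\psi(x_0)$. Put

$$p_s=(1-\kappa s)p+\kappa s\,\phi(\cdot;x_0,s^2).$$

As $s\to0$, the EM map of $p_s$ converges to $M$ in $C^1$ near $\psi$. It therefore has an attracting fixed point $\psi_s\to\psi$. Moreover,

$$\frac{p_s}{f_{\psi_s}}(x_0+sy)\longrightarrow\frac{p(x_0)+\kappa\phi(y)}{f_\psi(x_0)}$$

in $C^2$ on compact sets. The limit has a nondegenerate maximum less than one, which gives a trap for small $s$.

(c) By (a) and (b), it suffices to construct, for each $h\ge3$, a mixture $p$ with $h$ components and an attracting fixed point $\psi\in\Theta_h$ with $f_\psi\ne p$.

*The case $h=3$.* Let $p_1=\frac12\phi(\cdot;-\frac12,\frac34)+\frac12\phi(\cdot;\frac12,\frac34)$. It has mean $0$ and variance $1$, and $p_1/\phi$ is bounded and vanishes at infinity. For large $\ell$, put

$$W(x)=\phi(\ell)e^{-(x^2-\ell^2)/\ell},\qquad w=\int W=O(\phi(\ell)e^\ell\sqrt\ell),\qquad p=(1-w)p_1+W.$$

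We fit one component to the centre and one to each tail. That is, $f_\psi=F+G_++G_-$, where

$$F=\pi_1\phi(\cdot;\mu_1,\sigma_1^2),\qquad G_\pm=\alpha_\pm\phi(\ell)\,\phi(\cdot;\pm(\ell+m_\pm),v_\pm).$$

Use the coordinates $\xi=(\ell^3\mu_1,\ell^3(\sigma_1^2-1),\alpha_\pm,m_\pm,v_\pm)$ in a small fixed ball around $\xi^*=(0,0,\frac12,\frac12,\frac14)$, on which $m_\pm>0$ and $v_\pm\le\frac13$. We show that $M$ converges in $C^1$ to the constant $\xi^*$ as $\ell\to\infty$. All estimates are uniform on the ball.

Write $x=\ell+y$, and let $\tau_\pm=G_\pm/f_\psi$. We have $F\asymp\phi$ on $[-2\ell,2\ell]$ and $F\ge ce^{-x^2}$ everywhere. Also $W\le\phi$ on $[-\ell,\ell]$.

- For $y>0$, the ratio $p/\phi(\ell)$ is at most $Ce^{-2y}$ and tends to $e^{-2y}$, while $\tau_+\to1$.
- For $y<0$, the ratio $p/F$ is at most $Ce^{y^2}$ and tends to zero, while $G_+/\phi(\ell)\le Ce^{-3y^2/2}$.

Since $p\tau_+\le(p/F)G_+$, it follows that $p\tau_+/\phi(\ell)\to e^{-2y}\mathbf 1_{y>0}$, with the bound $Ce^{-|y|}$.

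The $\xi$-gradients of $\log F$ and $\log G_+$ are $O(1+y^2)$, and that of $\log G_-$ is $O(\ell^2+y^2)$. For $x<\ell/2$ we have $\ell^2\le4y^2$. For $x\ge\ell/2$ we have $\tau_-\le G_-/F\le C\phi(\ell)$. Hence

$$|\nabla_\xi\tau_+|\le C(1+y^2)\,\tau_+\,(1-\tau_++o(1)).$$

By dominated convergence, $(\alpha_+',m_+',v_+')$ tends in $C^1$ to the mass, mean and variance of $e^{-2y}\mathbf 1_{y>0}$, which are $(\frac12,\frac12,\frac14)$. The left tail is symmetric.

Subtracting the two tails from the moments of $p$ shows that $(\mu_1',\sigma_1'^2-1)$ is $O(w\ell+\phi(\ell)\ell^2)=o(\ell^{-3})$ in $C^1$. So, for large $\ell$, $M$ is a contraction of the ball into itself. Its fixed point has means near $\pm\ell$, and thus $f_\psi\ne p$ by identifiability.

*From $h$ to $h+1$.* Replace $p$ by $\frac12p+\frac12\phi(\cdot;0,s^2)$. Add a fitted component with $(\pi,\mu/s,\sigma^2/s^2)$ near $(\frac12,0,1)$. As $s\to0$, its responsibility $\tau$ satisfies $\tau(sy)\to1$ for each $y$. By (3), $\tau(x)\le\min\{1,Cs^{-1}e^{-cx^2/s^2}\}$, so $\int\tau(x)(1+|x/s|^4)p(x)\,dx\to0$. The derivatives of $\tau$ in these coordinates are $O(\tau(1-\tau)(1+x^2/s^2))$.

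The new EM map therefore converges in $C^1$ to $(M(\psi),\frac12,0,1)$. For small $s$ it has an attracting fixed point, whose density again differs from the true one. □

**Proof of Theorem 2.** Put $d_0=1/(N^2\log n)$. By Gaussian tail bounds, the law of large numbers and a union bound over pairs, the following hold with probability tending to one.

- Each observation is within $\frac12\log n$ of the centre $-\Delta$, $\Delta$ or $4\Delta$ of its group.
- The two large groups have $n(\frac12+o(1))$ points each, and the rare group is not empty.
- We have $d\ge n^{-3}$, and each point of the rare group is at distance at least $d_0$ from all other observations.

Consider a run from the given set that does not degenerate. By Proposition 1, all its standard deviations are at least $n^{-4}$.

We first show that the inequalities in the statement, apart from the lower bound on $\sigma_k$ for $k\ge2$, hold at all times. Suppose that they hold at time $t$. Then $c/\Delta\le f_{\theta_t}(X_i)\le n^4$ for all $i$. For $k\ge2$, $X_i$ in the rare group and $X_j$ outside it,

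$$\tau_k(X_j)/\tau_k(X_i)\le n^5e^{-(\log n)^2}.$$

So $|\mu_k'-4\Delta|$ and $\sigma_k'$ are at most $\frac12\log n+o(1)$. The first component receives responsibility $1-o(1)$ throughout the large groups. Hence $\pi_1'=1-o(1)$, $\mu_1'=o(\Delta)$ and $\sigma_1'\sim\Delta$. This completes the induction.

Next, $\sigma_{k,t}\ge d_0/\log n$ for $k\ge2$ and $t\ge1$. Otherwise Lemma 1(b) would give

$$\sigma_{k,t+1}^2\le n^6\Lambda^2e^{1/2-(\log n-1)^2/2}<n^{-8}.$$

The sum of a Gaussian density over $d_0$-separated points is at most $1/d_0$ plus twice its maximum. The large groups contribute $o(1)$ to $\sum_i\phi_{\eta_{k,t}}(X_i)$. Therefore

$$\frac{\pi_{k,t+1}}{\pi_{k,t}}\le\frac{C\Delta}n\Big(\frac1{d_0}+\frac1{\sigma_{k,t}}\Big)\le\frac{CN^2(\log n)^4}n\le\frac12.$$

All weights except the first tend to zero, and the first component converges to the sample mean and variance. By Lemma 5(b), the start belongs to a null set. □

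## B Lemmas

The second part of the first lemma is a form of the contraction found in [5].

**Lemma 1.** *Let the observations be distinct, and let $\theta$ be the result of an EM step.*

*(a) For all $j$, $f_\theta(X_j)\ge\phi(0)e^{-n/2}/(n\Lambda)$.*

*(b) For each $k$, some $X_i$ satisfies $|X_i-\mu_k|\le\sigma_k$. If all other observations are at distance at least $d_i>\sigma_k$ from this $X_i$, then*

$$\sigma_k'^2\le n\Lambda^2\,\frac{\max_jf_\theta(X_j)}{\min_jf_\theta(X_j)}\,\exp\Big\{\frac12-\frac12\Big(\frac{d_i}{\sigma_k}-1\Big)^2\Big\}.$$

*Proof.* (a) Let $w_k$ be the responsibilities of $X_j$ in the step that produced $\theta$. Then

$$\pi_k\ge w_k/n,\qquad\sigma_k\le\Lambda,\qquad w_k(X_j-\mu_k)^2\le n\pi_k\sigma_k^2.$$

Insert these bounds in Jensen's inequality $\log f_\theta(X_j)\ge\sum_kw_k\log\{\pi_k\phi_{\eta_k}(X_j)/w_k\}$.

(b) The variance $\sigma_k^2$ is a weighted mean of the $(X_j-\mu_k)^2$, which gives $X_i$. Then

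$$\sigma_k'^2\le\Lambda^2\sum_{j\ne i}\tau_k(X_j)/\tau_k(X_i),$$

and $|X_j-\mu_k|\ge d_i-\sigma_k$ for $j\ne i$. □

The likelihood hardly depends on the position of a very light component. The next lemma supplies a quantity that does, and that remains controlled when the weight grows again. The notation is that of the proof of Theorem 1.

**Lemma 2.** *Every sample EM step satisfies*

$$H_n(\psi,\omega',\eta')\ge\min\{H_n(\psi,\omega,\eta),\,1-\pi'\}.$$

*Proof.* For any $\tilde u>0$, concavity of the logarithm gives

$$\log\frac{1+\tilde u}{1+u}=\log\Big(1-\tau+\tau\frac{\tilde u}u\Big)\ge\tau\log\frac{\tilde u}u.$$

Take $\tilde u=\tilde\omega\phi_{\eta'}/f_\psi$. Since $\eta'$ maximizes $P_n(\tau\log\phi_\cdot)$,

$$\tilde\omega H_n(\psi,\tilde\omega,\eta')\ge\omega H_n(\psi,\omega,\eta)+\pi'\log(\tilde\omega/\omega).$$

If $\omega'\le\omega$, take $\tilde\omega=\omega$ and use the fact that $H_n$ decreases in $\omega$. If $\omega'>\omega$, take $\tilde\omega=\omega'$. By (2), the right side is then at least $\pi'=\omega'(1-\pi')$. □

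**Lemma 3.** *Let $\lambda=\log n/n$ and $\gamma=1/(4\sup p)$.*

*(a) For each $\varepsilon>0$ there is $K_\varepsilon$ such that, with probability tending to one, every bounded unimodal function $F\ge0$ satisfies*

$$P_nF\le(1+\varepsilon)PF+K_\varepsilon\lambda\sup F.$$

*(b) Let $J$ be a nonempty bounded open interval and let $\zeta>0$. With probability tending to one, there is $b\in J$ such that $(b-\gamma\lambda,b+\gamma\lambda)$ contains no observation and*

$$P_n(I)\le P(I)+\zeta s\qquad\text{for all }s>0\text{ and all intervals }I\subset[b-s,b+s].$$

*Proof.* (a) For a fixed interval $I$, Chernoff's bound gives

$$\mathbb P\{nP_n(I)\ge(1+\varepsilon)nP(I)+y\}\le(1+\varepsilon)^{-y}.$$

Take a union bound over the intervals whose endpoints are quantiles of order $j/n$. Every interval is contained in one of these with additional mass at most $2/n$. This proves the claim for indicators of intervals. Integration over level sets proves it for $F$.

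(b) For $s<\gamma\lambda$, the inequality follows from the absence of observations. By (a), it holds for all $b$ when $s\ge A\lambda$, with $A$ a large constant.

Place in $J$ a number of order $1/\lambda$ of disjoint cells of length $2\gamma\lambda$. Each is empty with probability at least $(1-\lambda/2)^n\sim n^{-1/2}$, and these events are negatively correlated. So the number $Z$ of empty cells satisfies $\mathbb EZ\to\infty$ and $Z/\mathbb EZ\to1$ in probability.

Given that the cell with centre $b$ is empty, the observations are i.i.d. with a law bounded by $(1+\lambda)P$. Cut $[b-A\lambda,b+A\lambda]$ into a large fixed number of equal pieces. Each count has variance $O(\log n)$. By Chebyshev's inequality, with conditional probability tending to one uniformly over the cells,

$$P_n(I)\le P(I)+\zeta\gamma\lambda\qquad\text{for all intervals }I\subset[b-A\lambda,b+A\lambda].$$

The expected number of empty cells for which this fails is $o(\mathbb EZ)$. With probability tending to one it therefore holds for some empty cell, and this covers the remaining values of $s$. □

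The dimension count in the next proof is of the kind used in [14].

**Lemma 4.** *Let $n\ge6g$. For almost every sample, the following holds for all $h\le g$. Every critical point $\psi\in\Theta_h$ of $\log L$ with distinct components has a nonsingular Hessian. If $h<g$, so does every critical point of $D_n(\psi,\cdot)$ other than the components of $\psi$.*

*Proof.* Let $\Omega\subset\mathbb R^m$ be open, and let $s:\mathbb R\times\Omega\to\mathbb R^m$ be analytic. Assume that $\xi\cdot s(\cdot,z)$ is nonconstant for every $z\in\Omega$ and every unit vector $\xi$. We claim that, if $n\ge2m$, then for almost every $\mathbf x\in\mathbb R^n$ all zeros of

$$z\mapsto\Phi(\mathbf x,z)=\sum_is(x_i,z)$$

are nondegenerate.

If $\partial_{\mathbf x}\Phi$ is not onto, then for some unit $\xi$ each $x_i$ is a zero of $\xi\cdot\partial_xs(\cdot,z)$, of some finite order $k_i$. For fixed $(k_i)$, consider the conditions

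$$\xi\cdot\partial_x^{k_i}s(x_i,z)=0,\qquad\xi\cdot\partial_x^{k_i+1}s(x_i,z)\ne0,\qquad i=1,\dots,n.$$

They define a manifold of triples $(\mathbf x,z,\xi)$ of dimension $2m-1<n$. The corresponding samples thus form a null set.

Where $\partial_{\mathbf x}\Phi$ is onto, the set $\{\Phi=0\}$ is a manifold of dimension $n$. Its projection to $\mathbf x$ is singular exactly where $\partial_z\Phi$ is. Sard's theorem proves the claim.

Apply the claim to $s=\nabla_\psi\log f_\psi$, and then to $s=(\nabla_\psi f_\psi,\nabla_\eta\phi_\eta)/f_\psi$, on the sets where all components are distinct. If $\xi\cdot s$ were constant, integration against $f_\psi$ would show that the constant is zero. Distinct Gaussian densities are linearly independent over the polynomials, so $\xi=0$. In the second application $\partial_z\Phi$ is block triangular, and its diagonal blocks are the two Hessians up to a constant factor. □

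The last lemma uses the stable manifold method for avoiding saddle points [11, 9]. The additional point is that a fixed point with a zero weight is unstable.

**Lemma 5.** *Let $n\ge6g$. For almost every sample and almost every start in $\Theta_g$, a run that does not degenerate has the following properties.*

*(a) If it has a limit point in $\Theta_g$ with distinct components, then it converges to this point, which is a strict local maximizer of $L$.*

*(b) The following cannot occur for any $1\le h<g$: the weights $\pi_{k,t}$, $k>h$, tend to zero, and the first $h$ components converge to some $\hat\psi\in\Theta_h$ whose components are distinct and are not limit points of any $(\eta_{k,t})_t$ with $k>h$.*

*Proof.* Fix a sample with distinct values for which Lemma 4 holds.

*Preimages of null sets.* Put $T(x)=(1,x,x^2)$. Define $\nu_k\in\mathbb R^3$ by $\pi_k\phi_{\eta_k}=e^{\nu_k\cdot T}$, and let $s_k=\int Te^{\nu_k\cdot T}dx$. Then $ds=\mathbf C\,d\nu$, where $\mathbf C$ is the positive definite Hessian of $\sum_k\pi_k$ as a function of $\nu$. The EM step is

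$$s'=\nabla\mathcal A(\nu),\qquad\mathcal A(\nu)=P_n\log\sum_ke^{\nu_k\cdot T}.$$

Its Jacobian in the coordinates $s$ is $\mathbf{BC}^{-1}$, where $\mathbf B=\nabla^2\mathcal A$.

The quadratic form $v^\top\mathbf Bv$ is the sample mean of the variance of $v_k\cdot T(X_i)$ under the probabilities $\tau_k(X_i)$. Hence $\mathbf B$ has kernel $\{v_1=\dots=v_g\}$ and range $\mathcal E=\{\sum_kv_k=0\}$. If $v\in\mathcal E$ and $\mathbf{BC}^{-1}v=0$, then $v^\top\mathbf C^{-1}v=0$, so $v=0$.

It follows that $M_n$ is a submersion from $\Theta_g$ to $\mathcal S=\{\theta:\sum_ks_k=P_nT\}$, and a local diffeomorphism of $\mathcal S$. Under both maps, preimages of null subsets of $\mathcal S$ are null.

*Unstable fixed points.* Consider a fixed point of a $C^1$ map whose Jacobian has an eigenvalue larger than one. Split the space into the unstable spectral subspace and its spectral complement, with adapted norms. Near the fixed point, if the difference of two points satisfies $|v_{\rm u}|\ge|v_{\rm c}|$, then so does the difference of their images, and $|v_{\rm u}|$ grows by a fixed factor. So the points whose orbits stay nearby lie on a Lipschitz graph of positive codimension.

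Together with the previous paragraph, this shows that only a null set of starts converges to any given unstable fixed point. By Lemma 4, the fixed points met below are countably many.

(a) An EM step strictly increases $L$ except at fixed points. So every limit point in $\Theta_g$ is fixed, hence critical. The given one is isolated by Lemma 4, and continuity of $M_n$ then forces the whole run to converge to it.

At this point, the Hessian of $n^{-1}\log L$ is the restriction of $\mathbf B-\mathbf C$ to the tangent space of $\Theta_g$, and it is nonsingular. If it is not negative definite, then $\mathbf{BC}^{-1}$ has an eigenvalue larger than one, with an eigenvector in $\mathcal E$. This occurs only for a null set of starts.

(b) Suppose that the stated behaviour occurs. By Proposition 1 the variances are bounded below. Hence $f_{\theta_t}(X_i)\to f_{\hat\psi}(X_i)$, and $\hat\psi$ is a fixed point for $h$ components.

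Let $m(\eta)$ be the mean and variance of the sample under weights proportional to $\phi_\eta(X_i)/f_{\hat\psi}(X_i)$. Write $\hat D=D_n(\hat\psi,\cdot)$. By Jensen's inequality, $\hat D(m(\eta))>\hat D(\eta)$ unless $m(\eta)=\eta$. The fixed points of $m$ are the critical points of $\hat D$.

For $k>h$, we have $\eta_{k,t+1}=m(\eta_{k,t})+o(1)$. This sequence eventually lies in a compact set $\mathcal C$ that avoids the components of $\hat\psi$. By Lemma 4, $\mathcal C$ contains finitely many fixed points of $m$.

Let $y$ differ from the values of $\hat D$ at these points. Then the minimum of $\hat D\circ m$ on $\mathcal C\cap\{\hat D\ge y\}$ exceeds $y$. So $\hat D(\eta_{k,t})$ crosses $y$ downwards only finitely often, and therefore converges. All limit points of $\eta_{k,t}$ are then fixed by $m$, and its steps tend to zero. Thus $\eta_{k,t}$ converges to a critical point of $\hat D$.

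Use $(\pi_k,\eta_k)_{k\ge2}$ as coordinates on $\mathcal S$. The EM map extends analytically across $\pi_k=0$, $k>h$, because $\pi_k$ cancels in the update of $\eta_k$. The run converges to a fixed point of this extension. The plane through that point in which only $\eta_g$ varies is invariant, and the map acts on it as $m$.

The Jacobian of $m$ there is similar to $\mathbf B_0\mathbf C_0^{-1}$. Here $\mathbf B_0$ and $\mathbf C_0$ are the covariance matrices of $(x,x^2)$ under the weighted sample and under $\phi_{\eta_g}$, respectively. The matrix $\mathbf B_0-\mathbf C_0$ is the Hessian of $\log\hat D$ in natural parameters, so it is nonsingular by Lemma 4.

Its upper left entry is zero, because the two variances agree at a fixed point. Its determinant is therefore negative, and $\mathbf B_0\mathbf C_0^{-1}$ has an eigenvalue larger than one. The limit is thus unstable, and the start belongs to a null set. □
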